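# Kolmogorov-Smirnov Score Tests and the Number of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much power can be had from a maximum of $N$ one-dimensional score statistics, in the $k$-dimensional Gaussian shift model associated with a sieve. For large $k$ and $t\ge\log k$, every test is matched, to within $\varepsilon$ in size and power, by such a maximum over $\exp(C_\varepsilon t)$ directions, at all alternatives whose squared length is outside the interval $(t,k/t)$. Both ends of the interval are sharp up to constants. In particular, $\exp(C_\varepsilon\sqrt k)$ directions match any test at every alternative. When $N$ is at least a fixed power of $k$, the worst-case ratio of the required sample size to the minimax sample size has order $1+k/\log^2N$, whether exact or Bonferroni critical values are used. Adding one $\chi^2$ statistic reduces the order to $1+\sqrt k/\log N$, which no family of tests of comparable Vapnik-Chervonenkis dimension can improve.

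## 1. Introduction

A specification test has to combine evidence from many directions of departure. The usual ways of doing so are to add squared scores or to take the largest score. The largest score is commonly reserved for departures that are concentrated in a few directions, and Bonferroni critical values are regarded as a further sacrifice of power. Both judgements come from experience with small families of directions.

Bickel, Ritov and Stoker (1998), hereafter BRS, build tests of both forms from a score process on a sieve. They stress that the directions and weights can be tailored to the alternatives of interest, and they contrast tests that concentrate power with tests that diffuse it. In this paper we ask how far tailoring can go. We work in the Gaussian shift model of dimension $k$, which describes their box sieve exactly when the errors are standard normal.

For Kolmogorov-Smirnov (KS) tests the answer depends on the number $N$ of directions. Suppose $N$ is at least a fixed power of $k$, and $k$ is large. Up to constants, the only alternatives that can cause trouble are those with

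$$\log N<|\vartheta|^2<k/\log N .$$

Outside this annulus, a KS test can nearly match the power function of any given test. Inside it, some easily detected sets of alternatives defeat every KS test with $N$ directions. The annulus disappears when $\log N$ reaches order $\sqrt k$. At that point a Bonferroni combination of one-dimensional score tests needs only a constant multiple of the minimax sample size, for every compact set of alternatives. The constant depends on the error probabilities alone.

The literature bears on these questions in several ways. Janssen (2000) shows that any test has appreciable local power in only a few orthogonal directions. Arias-Castro, Candès and Plan (2011) compare the maximum and ANOVA tests under sparsity. For minimax detection see Ingster and Suslina (2003), and for recent geometric treatments see Li and Neykov (2023), Jia and Polyanskiy (2025) and Abdalla, Paouris and Vershynin (2026).

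Closer to our work is the theorem of Birnbaum (1955) that convex acceptance regions form a complete class. It allows infinitely many directions, and Theorem 4.1 is a quantitative version of it. De, Nadimpalli and Servedio (2024), building on the random polytopes of Nazarov (2003), show that $\exp(\Theta(\sqrt k))$ half-spaces are necessary and sufficient to approximate the Euclidean ball in Gaussian measure. Their bound for a general convex set is $\exp(O(k\log k))$. Our Lemmas 4.4 and 5.3 are versions of their results for the ball. The main new point is that, when the aim is to match power, the number of directions needed for the ball is enough for every test.

Section 2 sets out the framework and Section 3 explains the construction informally. Section 4 gives the approximation theorem and Section 5 the lower bounds. Section 6 compares the forms of test statistic by sample size, and Section 7 treats smooth alternatives. Section 8 concludes. The lemmas are proved in the Appendix.

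## 2. The Framework and an Example

We observe $X\sim P_\vartheta=\mathcal N(\vartheta,I_k)$, $k\ge2$, and test

$$H:\vartheta=0 .$$

A test is a measurable function $\phi:\mathbf R^k\to[0,1]$, with power $E_\vartheta\phi$ and size $E_0\phi$. Throughout, $g$ is a standard normal vector and $|\mu|$ is the total mass of a measure $\mu$. The constants $c$ and $C$ may change from line to line.

A *KS test with $N$ directions* is a test whose rejection region $U$ is a union of at most $N$ open half-spaces $H_j$. If its size is below $1/2$, it has the form

$$\max_{j\le N}\ \langle a_j,X\rangle>1 .$$

The directions and their weights are unrestricted, and an absolute value counts as two directions. The *Bonferroni level* of the test is $\sum_jP_0(H_j)$, which is at least its size.

**Example 2.1 (The Box Sieve).** Partition the regressor space into $K\times L$ nonempty cells, as in Section 9 of BRS, with $K$ blocks for the regressor retained under the null hypothesis. Suppose the errors are independent $\mathcal N(0,1)$, and condition on the design. The vectors in $\mathbf R^n$ that are constant on cells and sum to zero on each block form a space of dimension $k=K(L-1)$. Let $X$ hold the coordinates of the projected response vector in an orthonormal basis of this space. Then $X\sim P_\vartheta$, with $\vartheta=0$ if the regression is constant on each block. For $a$ constant on cells, the BRS score $\hat Z_n(a)$ is a linear function of $X$, and every linear function arises in this way. Their statistics $KS_1$ and $KS_2$ use $O(k)$ and $O(k^2)$ directions. The numerator of their $F$ statistic is $|X|^2$.

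Two facts will be used repeatedly. First, for every test,

$$|E_\vartheta\phi-E_{\vartheta'}\phi|\le|\vartheta-\vartheta'|/2. \tag{2.1}$$

Second, the acceptance region of a KS test is convex, so its probability is log-concave in $\vartheta$. Hence

$$P_\vartheta(U)>P_0(U)\quad\text{implies}\quad P_{u\vartheta}(U)\ge P_\vartheta(U)\ \text{ for all }u\ge1. \tag{2.2}$$

## 3. Some Heuristics

For a finite measure $\mu$, the mixture likelihood ratio is

$$L_\mu(x)=\int e^{\langle\theta,x\rangle-|\theta|^2/2}\,\mu(d\theta).$$

Optimal tests reject when such a ratio exceeds one. For a large integer $m$, that rule is close to the randomized test $1-\exp(-L_\mu^m)$.

The function $L_\mu^m$ is a mixture of exponentials, and an exponential is a mixture of half-spaces:

$$e^{\langle a,x\rangle}=\int 1\{\langle a,x\rangle>c\}\,e^c\,dc .$$

If we draw half-spaces from a Poisson process with the resulting intensity, the point $x$ is covered with probability exactly $1-\exp(-L_\mu^m(x))$.

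This gives the right power on average over the draw. We need one draw that works for all alternatives, which requires each half-space to have small probability. We therefore add to each direction an independent noise vector of squared length about $\ell$. This makes the half-spaces rare, and multiplies the intensity at $x$ by

$$w_\ell(x)=\exp\{\ell(|x|^2-k)/(2k)\}. \tag{3.1}$$

When $\ell\ll\sqrt k$, this factor is close to one under alternatives near the origin. It becomes large once $|\vartheta|^2\gg k/\ell$, so the noise alone detects distant alternatives. For later use, the noncentral $\chi^2$ moment generating function gives

$$E_\theta w_\ell(X)\le\exp\{\ell^2/(2k)+\ell|\theta|^2/k\},\qquad 0\le\ell\le k/2. \tag{3.2}$$

## 4. Approximation of an Arbitrary Test

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there are constants $C$ and $k_0$ with the following property. Let $k\ge k_0$, let $t\ge\log k$, and let $\phi$ be any test. There is a KS test with at most $e^{Ct}$ directions whose rejection region satisfies*

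$$P_\vartheta(U)\ge E_\vartheta\phi-\varepsilon\qquad\text{whenever }\ |\vartheta|^2\le t\ \text{ or }\ |\vartheta|^2\ge k/t. \tag{4.1}$$

*It can be chosen to satisfy either one of the following:*

*(a) its size is at most $E_0\phi+\varepsilon$;*

*(b) its Bonferroni level is at most $6E_0\phi/\varepsilon+\varepsilon$.*

For $t=\sqrt k$, inequality (4.1) holds at every $\vartheta\in\mathbf R^k$. The two tests use the same sample size.

The proof rests on three lemmas. The first replaces $\phi$ by a test of the form described in Section 3. It is a smoothed version of the duality between tests and least favorable measures (Krafft and Witting 1967).

**Lemma 4.2.** *Let $\phi$ be a test, let $r,\eta>0$, and let $m\ge1$ be an integer. There is a measure $\mu$ on $\{|\theta|\le r\}$, with $|\mu|\le E_0\phi/\eta$, such that $\psi=1-\exp(-L_\mu^m)$ satisfies*

$$E_0\psi\le E_0\phi+1/m,\qquad E_\vartheta\psi\ge E_\vartheta\phi-\eta\quad\text{for }|\vartheta|\le r .$$

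The second turns such a test into a union of half-spaces.

**Lemma 4.3.** *For each $\eta>0$ there is $k_0$ such that the following holds for $k\ge k_0$. Let $\nu$ be a finite measure on $\{|\theta|\le R\}$, let $r\le\sqrt k$, and suppose*

$$\max\{10R\sqrt{\log k},\ 400\log k\}\le\ell\le\sqrt k. \tag{4.2}$$

*Put $F(x)=\int e^{\langle\theta,x\rangle}\nu(d\theta)$ and $G=Fw_\ell$. There is a random KS test such that*

*(i) its expected number of directions is at most $|\nu|\exp(3Rr+2R^2+4\ell)$;*

*(ii) its expected size is at most $E_0(1-e^{-G})$, and its expected Bonferroni level is at most $E_0G$;*

*(iii) with probability at least $1-\eta$, its power is at least $E_\vartheta(1-e^{-G})-\eta$ simultaneously for all $|\vartheta|\le r$.*

The third handles distant alternatives.

**Lemma 4.4.** *For each $\eta\in(0,1/2)$ there are $A\ge400$ and $k_0$ such that the following holds for $k\ge k_0$ and $400\log k\le t\le\sqrt k$. Some KS test with at most $e^{4t}$ directions has Bonferroni level at most $\eta$, and has power at least $1-\eta$ whenever $|\vartheta|^2\ge Ak/t$.*

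**Proof of Theorem 4.1.** Put $\eta=\varepsilon/3$, take $A$ from Lemma 4.4, and set

$$t'=\min(At,\sqrt k),\qquad r^2=At' .$$

Every $\vartheta$ in (4.1) has $|\vartheta|\le r$ or $|\vartheta|^2\ge Ak/t'$. Lemma 4.4, applied with $t'$, deals with the second case and adds at most $\eta$ to the size and to the Bonferroni level. It remains to treat the ball $|\vartheta|\le r$ and take the union of the two rejection regions.

Apply Lemma 4.2, with $m=\lceil2/\eta\rceil$ for (a) and $m=1$ for (b). If $\mu=0$, no further half-spaces are needed. Otherwise let $\nu$ be the $m$-fold convolution of $e^{-|\theta|^2/2}\mu(d\theta)$. Then $F=L_\mu^m$, $R=mr$ and $|\nu|\le\eta^{-m}$.

Let $\ell$ equal the left side of (4.2). With constants depending only on $\varepsilon$, we have

$$r^2+\ell=O(t),\qquad r^2=O(\sqrt k),\qquad \ell=O(k^{1/4}\sqrt{\log k}).$$

So Lemma 4.3 applies for large $k$, and we use it with $\eta/8$ in place of $\eta$. Since $u\mapsto\exp(-e^u)$ is 1-Lipschitz,

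$$\sup_{|\vartheta|\le r}E_\vartheta|e^{-G}-e^{-F}|\le\sup_{|\vartheta|\le r}E_\vartheta|\log w_\ell|=O(\ell/\sqrt k)\to0. \tag{4.3}$$

By (i), (iii) and Markov's inequality, the following event has probability at least $1-\eta/4$: the random test has at most $e^{Ct}$ directions, and its power is at least $E_\vartheta\phi-2\eta$ throughout the ball.

For (a), the expected size is at most $E_0\phi+\eta$, by (ii), (4.3) and Lemma 4.2. A variable with values in $[0,1]$ is at most its mean plus $\eta$ with probability at least $\eta/(1+\eta)>\eta/4$. Hence some realization in the event above has size at most $E_0\phi+2\eta$.

For (b), inequality (3.2) gives $E_0G=\int E_\theta w_\ell\,d\mu\le\frac32|\mu|$ for large $k$. The Bonferroni level is therefore at most $2|\mu|\le6E_0\phi/\varepsilon$ with probability at least $1/4>\eta/4$. Again a suitable realization exists. □

## 5. Lower Bounds

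We now show that the annulus in Theorem 4.1 cannot be narrowed. Part of the argument applies to any family of nonrandomized tests, and uses only the Vapnik-Chervonenkis (VC) dimension of its rejection regions.

**Theorem 5.1.** *For each $\varepsilon\in(0,1)$ there are positive constants $c$, $C$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\mathcal T$ be a family of nonrandomized tests of VC dimension at most $V$, where $V\ge k$. There is a finite set $S\subset\{1/2\le|\theta|\le2\}$ such that*

*(a) one test of size at most $\varepsilon$ has power at least $1-\varepsilon$ on $\sqrt nS$ for every $n\ge C\log V$;*

*(b) for $n\le c\sqrt k$, every test in $\mathcal T$ has power at most its size plus $\varepsilon$ at some point of $\sqrt nS$.*

*If $\mathcal T$ consists of the KS tests with $N\ge k$ directions, then $S$ can be chosen so that (a) holds for $n\ge C\log N$ and (b) holds for $n\le ck/\log N$.*

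The idea is that a family of limited complexity cannot tell a moderately large finite set from a Gaussian prior.

**Lemma 5.2.** *Let $\eta\in(0,1)$ and $k\ge16/\eta$, and let $\mathcal C$ be a class of Borel sets of VC dimension at most $V$, where $V\ge1$. There are points $\theta_1,\dots,\theta_M$, with $M\le C_\eta kV$ and $1/2\le|\theta_i|\le2$, such that for all $U\in\mathcal C$ and $0\le n\le k$,*

$$\frac1M\sum_{i=1}^MP_{\sqrt n\theta_i}(U)\le P\big(\sqrt{1+n/k}\;g\in U\big)+\eta .$$

**Lemma 5.3.** *Let $0\le v\le1$, let $U$ be a Borel set, and put $D=P(\sqrt{1+v}\,g\in U)-P_0(U)$. Then $D\le v\sqrt k$. If $U$ is a union of $N$ half-spaces and $0<\eta\le1/3$, then also*

$$D\le\eta+4v\log(N/\eta).$$

**Proof of Theorem 5.1.** Let $S$ be the set from Lemma 5.2 with $\eta=\varepsilon/3$. For (a), reject when

$$\max_i\ \langle\theta_i,X\rangle/|\theta_i|>\sqrt{2\log(M/\varepsilon)} .$$

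The size is at most $\varepsilon$. The power is at least $1-\varepsilon$ once $\sqrt n/2\ge2\sqrt{2\log(M/\varepsilon)}$, and $\log(M/\varepsilon)\le C\log V$.

For (b), combine Lemma 5.2 with the first bound of Lemma 5.3, taking $v=n/k$.

For KS tests, fact [F3] of the Appendix allows us to take $\log V\le C\log N$. The second bound of Lemma 5.3 then gives (b) for $n\le ck/\log N$. □

## 6. Comparison of the Test Statistics

Fix $\alpha\in(0,1/2)$. Let $S$ be a nonempty compact subset of $\mathbf R^k\setminus\{0\}$. For a family $\mathcal T$ of tests, let $n_{\mathcal T}(S)$ be the infimum of those $n>0$ for which some test in $\mathcal T$ has size at most $\alpha$ and power at least $1-\alpha$ on $\sqrt nS$. Let $n^*(S)$ be the same quantity when all tests are allowed. The *worst-case inefficiency* of the family is

$$\Delta(\mathcal T)=\sup_S\ n_{\mathcal T}(S)/n^*(S).$$

The test may be tailored to $S$, so $\Delta$ measures the cost of the form of the statistic.

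**Theorem 6.1.** *There is $C_0=C_0(\alpha)$ such that, for $k\ge2$ and $N\ge k^{C_0}$, the worst-case inefficiencies are as follows, up to factors depending only on $\alpha$.*

| Family | Rejects when | Order of $\Delta$ |
|---|---|---|
| KS with $N$ directions | $\max_j\langle a_j,X\rangle>1$ | $1+k/\log^2N$ |
| KS with $N$ directions, and one $\chi^2$ | $\max_j\langle a_j,X\rangle>1$ or $X'X>b$ | $1+\sqrt k/\log N$ |
| Cramér-von Mises, any kernel $B\succeq0$ | $X'BX>b$ | $\sqrt k/\log k$ |

*The first two orders are attained by tests whose component sizes sum to at most $\alpha$. Every family of nonrandomized tests of VC dimension at most $V$, where $V\ge k$, has $\Delta\ge c_\alpha\sqrt k/\log V$.*

**Proof.** *Lower bounds.* Always $\Delta\ge1$, which covers bounded $k$. For large $k$, apply Theorem 5.1 with $\varepsilon=\min\{\alpha,(1-2\alpha)/2\}$. This gives the first row and the final assertion. By [F3], the second family has $\log V\le C\log N$ and the third has VC dimension at most $k^2+1$. Their lower bounds follow.

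*Upper bounds for the first two rows.* By (2.1), $n^*(S)\ge c/\min_S|\theta|^2$. For bounded $k$, the Bonferroni test on the $2k$ signed coordinates attains this order. We may therefore take $k$ large.

Choose $n\le2n^*(S)$ at which a test with both errors at most $\alpha$ exists. A majority vote over $q=q(\alpha)$ independent copies reduces both errors to at most $\alpha^2/96$. By sufficiency, it defines a test $\phi$ with these errors for the alternatives $\sqrt{qn}\,S$.

Put $t=\min(c\log N,\sqrt k)$, with $c$ small enough that the constructions below use at most $N$ directions in total. Choose $C_0$ so that $t\ge400\log k$. Theorem 4.1(b), with $\varepsilon=\alpha/4$, gives a KS test of Bonferroni level at most $\alpha/2$. It has power at least $1-\alpha$ at $\sqrt{qn}\,\theta$ for each $\theta\in S$ with $qn|\theta|^2\le t$. By (2.2), it keeps this power at all larger sample sizes.

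The remaining points have $qn|\theta|^2>t$. The test of Lemma 4.4, with $\eta=\alpha/2$, detects them at sample size

$$qn\max(1,\,Ak/t^2).$$

This proves the first row. Alternatively, by Chebyshev's inequality, the $\chi^2$ test of size $\alpha/2$ has power at least $1-\alpha$ when $|\vartheta|^2\ge C\sqrt k$. It detects the remaining points at sample size $qn\max(1,C\sqrt k/t)$, which proves the second row.

*Upper bound for the third row.* Take $n$ as above and rescale $S$ so that $n=1$. For a prior $\pi$ on $S$ put $\Sigma_\pi=\int\theta\theta'd\pi$. We claim that its Frobenius norm satisfies

$$\|\Sigma_\pi\|_F\ge c\,(\log k)/\sqrt k. \tag{6.1}$$

If $\pi\{|\theta|^2>\frac12\log k\}\ge\frac12$, this follows from $\|\Sigma_\pi\|_F\ge\operatorname{tr}\Sigma_\pi/\sqrt k$. Otherwise let $\pi_1$ be $\pi$ conditioned on $|\theta|^2\le\frac12\log k$, and draw $\theta,\tilde\theta$ independently from $\pi_1$. The $\chi^2$ divergence of the mixture from $P_0$ is at least $(1-2\alpha)^2$, so

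$$(1-2\alpha)^2\le Ee^{\langle\theta,\tilde\theta\rangle}-1\le|E\theta|^2+\tfrac12\sqrt k\,E\langle\theta,\tilde\theta\rangle^2\le\|\Sigma_{\pi_1}\|_F+\tfrac12\sqrt k\,\|\Sigma_{\pi_1}\|_F^2 .$$

Thus $\|\Sigma_\pi\|_F\ge\frac12\|\Sigma_{\pi_1}\|_F\ge ck^{-1/4}$, and (6.1) follows.

Let $\Sigma_*$ be the point of least norm in the compact convex set $\{\Sigma_\pi\}$, and put $B=\Sigma_*/\|\Sigma_*\|_F$. Then $\theta'B\theta\ge\|\Sigma_*\|_F$ on $S$. Under $P_\vartheta$, the statistic $X'BX-\operatorname{tr}B$ has mean $\vartheta'B\vartheta$ and variance at most $2+4\vartheta'B\vartheta$. By Chebyshev's inequality, sample size $C\sqrt k/\log k$ suffices. □

**Remark.** The lower bound in the first row needs only $N\ge k$. In Example 2.1, no choice of weights on quadrants, rectangles or any other polynomial number of directions brings the worst-case inefficiency below order $k/\log^2k$.

## 7. Smooth Alternatives

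To let the sieve grow, consider the sequence model $X_j=\sqrt n\,\theta_j+g_j$, $j\ge1$, with directions in $\ell_2$. For $s>0$ put

$$\Theta(\rho)=\Big\{\theta:\ \sum_jj^{2s}\theta_j^2\le1,\ |\theta|\ge\rho\Big\}.$$

Let $\rho_n(N)$ be the infimum of those $\rho$ for which some KS test with $N$ directions has size at most $\alpha$ and power at least $1-\alpha$ on $\Theta(\rho)$. The minimax rate over all tests is $n^{-2s/(4s+1)}$ (Ingster and Suslina 2003).

**Corollary 7.1.** *There is an absolute constant $C_1$ such that, for large $n$ and $N\ge n^{C_1}$,*

$$\rho_n(N)\asymp\max\big\{(n\log N)^{-s/(2s+1)},\ n^{-2s/(4s+1)}\big\},$$

*with constants depending only on $s$ and $\alpha$. Bonferroni critical values attain this rate.*

**Proof.** Put $t=\min(\log N,n^{1/(4s+1)})$ and $k=\lceil(nt)^{1/(2s+1)}\rceil$. Then $t\le\sqrt k$, and the square of the stated rate has order $k^{-2s}\asymp k/(nt)$.

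For the upper bound, apply Lemma 4.4 to the first $k$ coordinates, with $\eta=\alpha$ and $t/4$ in place of $t$. Since $\sum_{j>k}\theta_j^2\le k^{-2s}$, the test succeeds when $\rho^2\ge k^{-2s}+4Ak/(nt)$.

For the lower bound, let $\theta_1,\dots,\theta_k$ be independent $\mathcal N(0,c/(nt))$, and let the other coordinates vanish. For small $c$, Chebyshev's inequality shows that with probability at least $1-4/k$ this vector lies in $\Theta(\rho)$, where $\rho^2=ck/(4nt)$. Condition on $(X_j)_{j>k}$ and apply Lemma 5.3 to the section of the rejection region, with $v=c/t$ and $\eta=(1-2\alpha)/4$. Use its second bound if $t=\log N$. Otherwise $\sqrt k\le2t$, and we use the first. For small $c$ the average power is at most $\alpha+2\eta=1/2$. Hence, for large $n$, the test fails somewhere on $\Theta(\rho)$. □

The statistics covered by Theorem 7.1 of BRS are fixed continuous functionals of a process with a tight Gaussian limit. In the sequence model they fall short of all the rates in Corollary 7.1.

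**Proposition 7.2.** *Let $\mathcal A\subset\ell_2$ be such that $Z(a)=\sum_ja_jg_j$ has a tight version in $\ell^\infty(\mathcal A)$. Let $T$ be continuous on that space, with $P(T(Z)=b)=0$. Consider the test that rejects when $T$, applied to the process $\sum_ja_jX_j$, exceeds $b$. For every $M>0$, the upper limit of its minimum power on $\Theta(Mn^{-s/(2s+1)})$ is at most its size.*

**Proof.** Let $k=\lfloor\delta n^{1/(2s+1)}\rfloor$. For $k<j\le2k$ set $\theta_j=\epsilon_jk^{-1/2}(2k)^{-s}$, with independent random signs $\epsilon_j$, and set the other coordinates to zero. For small fixed $\delta$, this vector lies in the stated set and $\sqrt n\max_j|\theta_j|$ is bounded. Jensen's inequality gives

$$E\sup_{a\in\mathcal A}|\sqrt n\langle a,\theta\rangle|\le C\,E\sup_{a\in\mathcal A}\Big|\sum_{k<j\le2k}a_jg_j\Big| .$$

The right side tends to zero, because the martingale $E(Z\mid g_1,\dots,g_k)$ converges to $Z$ in mean in $\ell^\infty(\mathcal A)$. By continuous mapping, the average power tends to the size. □

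## 8. Conclusion

In the Gaussian sieve model, the limitations of Kolmogorov-Smirnov tests come from the number of directions they use. With $\exp(O(\sqrt k))$ directions they can nearly match any test, and Bonferroni critical values cost only a constant factor in sample size. With fewer directions the worst-case cost has order $k/\log^2N$. A single $\chi^2$ statistic reduces that cost to its square root, which is the best order possible for any family of similar complexity.

Our constructions establish existence and are not offered as algorithms. The constants have not been optimized, and the upper bounds require $N$ to exceed a fixed power of $k$. We have also not treated non-normal errors when the sieve grows with the sample. That would require accurate tail approximations for exponentially many scores.

## A. Appendix

We use three published results.

**[F1]** (Nazarov 2003; see Chernozhukov, Chetverikov and Kato 2017.) For unit vectors $u_1,\dots,u_N$, real numbers $c_j$ and $\delta>0$,

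$$P(\langle u_j,g\rangle\le c_j\ \forall j)-P(\langle u_j,g\rangle\le c_j-\delta\ \forall j)\le\delta\big(\sqrt{2\log N}+2\big).$$

**[F2]** (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1.) For a countable class of sets of VC dimension at most $V$, the empirical measure $Q_M$ of $M$ independent draws from $Q$ satisfies $E\sup_U|Q_M(U)-Q(U)|\le C\sqrt{V/M}$.

**[F3]** The positivity sets of a $d$-dimensional vector space of functions have VC dimension at most $d$. Unions of $N$ sets from a class of VC dimension at most $d$ have VC dimension at most $2dN\log_2(3N)$ (Blumer, Ehrenfeucht, Haussler and Warmuth 1989).

**Proof of Lemma 4.2.** Let $h(x)=1-e^{-x^m}$ and $\Psi(x)=\int_0^xh(u)\,du$. The function $\Psi$ is nonnegative and 1-Lipschitz. Since $x-\Psi(x)\le\Gamma(1+1/m)\le1$, we have $\Psi(x)\ge(x-1)_+$. For finite measures on the ball define

$$J(\mu)=E_0\Psi(L_\mu)-\int(E_\theta\phi-\eta)\,\mu(d\theta).$$

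From $\Psi(L_\mu)\ge\phi\,(L_\mu-1)$ we obtain

$$J(\mu)\ge\eta|\mu|-E_0\phi .$$

By Scheffé's lemma, $J$ is weakly continuous. Since $J(0)=0$, it attains its minimum at some $\mu$ with $|\mu|\le E_0\phi/\eta$. Write $L=L_\mu$ and $\psi=h(L)$.

The right derivative of $J(\mu+u\delta_\vartheta)$ at $u=0$ is nonnegative. This says that $E_\vartheta\psi\ge E_\vartheta\phi-\eta$.

The derivative of $J(u\mu)$ at $u=1$ is zero, so $E_0(\psi-\phi)L=-\eta|\mu|\le0$. Therefore

$$E_0(\psi-\phi)\le E_0(\psi-\phi)(1-L).$$

Where $L\le1$, the integrand on the right is at most $L^m(1-L)\le1/m$. Where $L>1$, it is at most $(L-1)e^{-L^m}\le(L-1)e^{-m(L-1)}\le1/m$. □

**Proof of Lemma 4.3.** We may assume $\nu\ne0$. Put $\sigma^2=\ell/k$, and let $\gamma$ be the standard normal law on $\mathbf R^k$. To a triple $(\theta,\xi,c)$ attach the half-space

$$H=\{x:\langle a,x\rangle>c\},\qquad a=\theta+\sigma\xi .$$

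Give the triples the measure

$$\Lambda_0=\nu(d\theta)\,\gamma(d\xi)\,e^{c-\ell/2}\,dc .$$

Integrating over $c$ and then $\xi$ shows that $\Lambda_0\{H\ni x\}=G(x)$.

Let $\Lambda$ be the restriction of $\Lambda_0$ to $c\le\tau$, where $\tau=3Rr+2R^2+4\ell$. The random test rejects on the union of the half-spaces of a Poisson process with intensity $\Lambda$. We have $|\Lambda|\le|\nu|e^\tau$, which proves (i). The number of half-spaces containing $x$ is Poisson with mean at most $G(x)$, which proves (ii).

For (iii), fix $|\vartheta|\le r$. Call a triple *good* if $c\le\tau$ and $P_\vartheta(H)\le k^{-3}$, and put

$$\lambda(x)=\Lambda_0\{\text{good triples with }H\ni x\}.$$

All limits below are as $k\to\infty$, uniformly in $\nu,R,r,\ell$ and $\vartheta$.

*Step 1: $E_\vartheta[\lambda(X)/G(X)]\to1$.* Write $X=\vartheta+g$. Given $X$, draw a triple from the normalized restriction of $\Lambda_0$ to $\{H\ni X\}$. We must show that it is good with probability tending to one. Its law is described by

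$$\theta\sim\nu_X,\qquad a=\theta+\sigma^2X+\sigma\zeta,\qquad c=\langle a,X\rangle-\omega .$$

Here $\nu_x(d\theta)=e^{\langle\theta,x\rangle}\nu(d\theta)/F(x)$, the vector $\zeta$ is standard normal, and $\omega$ is standard exponential. The three are independent given $X$.

Let $b_x$ be the mean of $\nu_x$, so that $|b_x|\le R=o(\ell)$. Jensen's inequality gives $F(X)\ge F(\vartheta)e^{\langle b_\vartheta,g\rangle}$. Hence

$$\nu_X\{\langle\theta,g\rangle<-\ell/4\}\le e^{-\ell/4}\,\frac{F(\vartheta)}{F(X)}\le e^{-\ell/4-\langle b_\vartheta,g\rangle}\xrightarrow{P}0. \tag{A.1}$$

Similarly $F(X)\ge|\nu|e^{-Rr+\langle b_0,g\rangle}$, while $E_\vartheta F(2X)\le|\nu|e^{2Rr+2R^2}$. Hence

$$\nu_X\{\langle\theta,X\rangle>\tau-3\ell\}\le e^{3\ell-\tau}\,\frac{F(2X)}{F(X)}\le e^{-\ell+o_P(\ell)}\xrightarrow{P}0. \tag{A.2}$$

Because $|\vartheta|^2\le k$ and $400\log k\le\ell\le\sqrt k$, we also have

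$$\langle a-\theta,g\rangle=\ell+o_P(\ell),\qquad\langle a-\theta,X\rangle\le2\ell+o_P(\ell),\qquad|a-\theta|=\sqrt\ell\,(1+o_P(1)).$$

Together with (A.1) and (A.2), these show that with probability tending to one

$$c\le\tau,\qquad c-\langle a,\vartheta\rangle=\langle a,g\rangle-\omega\ge\ell/2,\qquad|a|\le R+2\sqrt\ell .$$

On this event, (4.2) gives

$$P_\vartheta(H)\le\exp\Big\{-\frac{\ell^2}{16R^2+64\ell}\Big\}\le k^{-3},$$

so the triple is good. Concavity gives $1-e^{-\lambda}\ge(\lambda/G)(1-e^{-G})$, and we conclude that

$$E_\vartheta(1-e^{-\lambda})\ge E_\vartheta(1-e^{-G})-o(1). \tag{A.3}$$

*Step 2: concentration.* Give the points of the Poisson process independent uniform arrival times in $[0,1]$. Let $U_u$ be the union of the good half-spaces that have arrived by time $u$. The conditional expectation of $P_\vartheta(U_1^c)$ at time $u$ is the martingale

$$W_u=\int_{U_u^c}e^{-(1-u)\lambda(x)}\,P_\vartheta(dx),\qquad W_0=E_\vartheta e^{-\lambda}.$$

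The arrival of a good half-space $H$ at time $u$ lowers it by

$$d_u(H)=\int_{H\setminus U_{u-}}e^{-(1-u)\lambda}\,dP_\vartheta\le k^{-3}.$$

Integrating over good triples, we find

$$\int_0^1\!\!\int d_u(H)^2\,d\Lambda\,du\le k^{-3}\int\!\!\int_0^1\lambda e^{-(1-u)\lambda}\,du\,dP_\vartheta\le k^{-3}.$$

For $z>0$, the process

$$\exp\Big\{z(W_u-W_0)-\int_0^u\!\!\int\big(e^{-zd_v}-1+zd_v\big)\,d\Lambda\,dv\Big\}$$

is a nonnegative local martingale. Since $e^{-x}-1+x\le x^2/2$ for $x\ge0$, it follows that $Ee^{z(W_1-W_0)}\le e^{z^2/(2k^3)}$. Therefore

$$P(W_1>W_0+\eta/4)\le\exp(-\eta^2k^3/32). \tag{A.4}$$

*Step 3: uniformity.* The power of the random test at $\vartheta$ is at least $1-W_1$. The ball $|\vartheta|\le r$ has an $\eta/4$-net with at most $(1+8\sqrt k/\eta)^k$ points. By (A.3), (A.4) and a union bound, with probability tending to one the power is at least $E_\vartheta(1-e^{-G})-\eta/2$ at every point of the net. Applying (2.1) to both tests extends this to the ball with an additional error of $\eta/4$. □

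**Proof of Lemma 4.4.** Apply Lemma 4.3 with $\eta/2$ in place of $\eta$, and with

$$\nu=(\eta/10)\delta_0,\qquad R=0,\qquad\ell=t,\qquad r^2=Ak/t .$$

For any fixed $A$ we have $r^2\le k$ when $k$ is large. Here $G=(\eta/10)w_t$. If $|\vartheta|=r$, then $\log w_t(X)$ has mean $A/2$ and variance $t^2(2k+4r^2)/(4k^2)\le3/2$. So $A$ can be chosen, depending only on $\eta$, to make $E_\vartheta(1-e^{-G})\ge1-\eta/2$.

The number of directions exceeds $e^{4t}$ with probability at most $1/20$. By (3.2), the Bonferroni level exceeds $\eta$ with probability at most $e^{1/2}/10$. Conclusion (iii) fails with probability at most $1/4$. These sum to less than one, so some realization has the required properties on the sphere $|\vartheta|=r$. Longer alternatives are covered by (2.2). □

**Proof of Lemma 5.2.** Let $Q$ be $\mathcal N(0,I_k/k)$ conditioned on $1/2\le|\theta|\le2$. By Chebyshev's inequality, the conditioning changes probabilities by at most $4/k\le\eta/4$. Draw $\theta_1,\dots,\theta_M$ independently from $Q$.

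By (2.1), the power functions of the sets in $\mathcal C$ form a separable family under uniform convergence on bounded sets. We may therefore take $\mathcal C$ countable. For fixed $u\ge0$ and fixed $g$, the sets $\{\theta:u\theta+g\in U\}$ have VC dimension at most $V$. Applying [F2] and averaging over $g$ gives

$$E\sup_{U\in\mathcal C}\Big|\frac1M\sum_iP_{u\theta_i}(U)-\int P_{u\theta}(U)\,Q(d\theta)\Big|\le C\sqrt{V/M}.$$

Sum this over a grid of mesh $\eta/4$ in $0\le u\le\sqrt k$. If $M$ is a large enough multiple of $kV$, the sum is at most $\eta/4$. So some sample has error at most $\eta/4$ at every grid point.

Both averages are 1-Lipschitz in $u$ by (2.1), so the error is at most $3\eta/4$ for every $u\le\sqrt k$. Finally, without the conditioning, $\sqrt n\,\theta+g$ has the law of $\sqrt{1+n/k}\,g$. □

**Proof of Lemma 5.3.** The Kullback-Leibler divergence of $\mathcal N(0,(1+v)I_k)$ from $P_0$ is $\frac k2\{v-\log(1+v)\}\le kv^2/4$. Pinsker's inequality gives the first bound.

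For the second, write the half-spaces as $\langle u_j,x\rangle>c_j$ with $|u_j|=1$, and put $b=2\sqrt{\log(N/\eta)}$. Under the dilated law, those with $c_j>b$ have total probability at most $Ne^{-b^2/4}=\eta$. For the others,

$$c_j/\sqrt{1+v}\ge c_j-bv/2 .$$

By [F1], $D\le\eta+(bv/2)(\sqrt{2\log N}+2)\le\eta+4v\log(N/\eta)$. □
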